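\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\Pb}{{\rm P}}
\newcommand{\var}{{\rm Var}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{P}{\rightarrow}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Exact Rates, Limit Distributions and Optimal Estimation\\ of Periodicity via AR(2)-Model Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kreiss, Maouris and Paparoditis (2025) studied the frequency estimator obtained by fitting an AR(2) model to a stationary time series whose spectral density has a peak of width $\delta_n$ at $\lambda_0$. For $\delta_n\sim n^{-\alpha}$, $\alpha<1/3$, they bounded its distance from a pseudo-true frequency by $n^{-(1+\alpha)/2}$, described $n^{-2/3}$ as its best possible rate, and left its distribution open. Under weaker conditions we obtain the rate $\sqrt{\delta_n/n}+1/n$ for every sequence $\delta_n\to0$. Under an additional weak dependence condition we find the limit distributions, which show that this rate is exact. As an estimator of $\lambda_0$ itself the procedure has a bias of order $\delta_n$. We prove that, for Gaussian series with a background spectrum of smoothness $\beta$, the minimax rate for $\lambda_0$ is $\sqrt{\delta_n/n}+\delta_n^{1+\beta}$, and that an AR(2) fit based on lagged Yule--Walker equations attains it without knowledge of $\delta_n$ or $\beta$. If $n\delta_n^{1+2\beta}\to0$, a lagged fit also yields confidence intervals with normal quantiles, however sharp the peak is.
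\end{abstract}

\section{Introduction}

One of the oldest ways to measure the length of a cycle is that of Yule (1927), who fitted a second order autoregression and read the frequency off its coefficients. Much of the later theory concerns other methods. For a sinusoid observed in noise see Quinn and Hannan (2001). For a spectral density with a pole, Giraitis et al.\ (2001) and Hidalgo and Soulier (2004) obtained rates equal or close to $n^{-1}$ by searching over the Fourier frequencies.

Kreiss, Maouris and Paparoditis (2025), henceforth KMP, returned to Yule's procedure. They consider the stationary solution of
\begin{equation}\label{model}
X_t-2(1-\delta)\cos(\lambda_0)X_{t-1}+(1-\delta)^2X_{t-2}=U_t ,
\end{equation}
where $\lambda_0\in(0,\pi)$, $\delta\in(0,1)$, and $\{U_t\}$ is a stationary process that need be neither uncorrelated nor linear. The spectral density of $\{X_t\}$ has a peak of width $\delta$ near $\lambda_0$, and the AR(2) model is in general misspecified. Let $\lambda_{0,\delta}$ be the peak frequency of the best AR(2) approximation, and let $\widehat\lambda$ be its Yule--Walker estimator based on $X_1,\dots,X_n$. Theorem~1 of KMP states that
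\begin{equation}\label{kmp}
\widehat\lambda-\lambda_{0,\delta_n}=O_P(n^{-(1+\alpha)/2})\qquad\text{if }\delta_n\sim n^{-\alpha},\quad 0<\alpha<1/3,
\end{equation}
with the same bound for the two coefficients. KMP describe $n^{-2/3}$ as the best rate available to this estimator, and they conjecture that a distribution theory can be developed for it.

Related results are known for nearly unstable autoregressions. For one real root $1-cn^{-\alpha}$, Phillips and Magdalinos (2007a,b) proved asymptotic normality of least squares at the rate $n^{-(1+\alpha)/2}$, $0<\alpha<1$, and identified the bias caused by linear process errors; see also Giraitis and Phillips (2012). These are the closest precedents for the normal limit and the bias found below. Badreau and Pro\"ia (2023) treat correctly specified autoregressions of higher order. Complex roots on the unit circle, or within $O(1/n)$ of it, were studied by Ahtola and Tiao (1987), Chan and Wei (1988), Jeganathan (1991), van der Meer et al.\ (1999) and Gregoir (2006). Kang and Marmer (2020) consider frequencies of order $1/n$. To our knowledge, neither the exact behavior of $\widehat\lambda$ nor the best attainable accuracy for $\lambda_0$ has been determined in model (\ref{model}) with unspecified $\{U_t\}$.

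The purpose of this paper is to settle both questions. In Section 2 we show that $\lambda_{0,\delta}-\lambda_0$ is in general of exact order $\delta$. In Section 3 we remove the restriction on $\delta_n$ from (\ref{kmp}). The rate of $\widehat\lambda$ keeps improving until it reaches $n^{-1}$, and we derive its limit distribution in every regime. In Section 4 we take $\lambda_0$ as the target. We determine the minimax rate, show that a modified AR(2) fit attains it adaptively, and construct confidence intervals. All proofs are given in Section 5.

We use the following notation. Unless stated otherwise, $\delta=\delta_n$ is an arbitrary sequence in $(0,1)$ tending to zero, and the dependence of $X_t$ on $\delta$ is suppressed. Constants $C$ do not depend on $n$ or $\delta$. For a complex random variable, $\|\xi\|_p=(\E|\xi|^p)^{1/p}$, $[\xi]=\xi-\E\xi$ and $\var(\xi)=\|[\xi]\|_2^2$. We write $\xi_n\asymp_P a_n$ if $\xi_n/a_n$ and $a_n/\xi_n$ are both $O_P(1)$. Estimators are given an arbitrary value when their defining formulas do not apply. The proofs show that this event has vanishing probability.

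\section{Accuracy of the Best AR(2) Approximation in Locating the Peak}

Let $\gamma_U$ and $f_U$ be the autocovariance function and the spectral density of $\{U_t\}$. Our basic requirement is the following.

\begin{assumption}\label{as1}
$\{X_t\}$ is the stationary solution of (\ref{model}). The process $\{U_t\}$ is real, centered and fourth order stationary, $\sigma^2:=2\pi f_U(\lambda_0)>0$, and for some $\beta\ge0$,
\[
\sum_{h\in\Z}(1+|h|)^\beta|\gamma_U(h)|<\infty,\qquad
\sum_{h_1,h_2,h_3\in\Z}|{\rm cum}(U_0,U_{h_1},U_{h_2},U_{h_3})|<\infty .
\]
\end{assumption}

\noindent For limit distributions we add a second condition. Put $\mathcal F_t=\sigma(U_s,s\le t)$ and $\E_t=\E(\,\cdot\,|\mathcal F_t)$.

\begin{assumption}\label{as2}
$\{U_t\}$ is strictly stationary, $\bigcap_t\mathcal F_t$ is trivial, and
\[
\sum_{k\ge0}\Big(\|\E_0U_k\|_4+\sup_{j\ge1}\|\E_0(U_kU_{k+j})-\gamma_U(j)\|_2\Big)<\infty .
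\]
\end{assumption}

\noindent{\bf Remark.}
\begin{enumerate}
\item[(i)] Assumptions 1 and 2 of KMP imply our Assumption~\ref{as1} with $\beta=1$. They further require a weighted cumulant sum to be finite and $f_U$ to be positive everywhere.
\item[(ii)] Assumption~\ref{as2} has no counterpart in KMP. It does not impose linearity. By the mixing inequality of McLeish (1975), it holds for strictly stationary processes with $\E|U_0|^p<\infty$, $p>4$, whose strong mixing coefficients satisfy $\sum_k\alpha_k^{1/4-1/p}<\infty$. It also holds for $U_t=\sum_{j\ge0}c_je_{t-j}$ with centered i.i.d.\ $e_t$, $\E e_0^4<\infty$ and $\sum j|c_j|<\infty$, since the $k$th summand is then $O(\sum_{j\ge k}|c_j|)$.
\end{enumerate}

Let $(a_{1,\delta},a_{2,\delta})$ minimize $\E(X_t-a_1X_{t-1}-a_2X_{t-2})^2$. An AR(2) model has a peak frequency and a root angle, given by
\[
G(a_1,a_2)=\arccos\frac{a_1(1-a_2)}{-4a_2},\qquad
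\widetilde G(a_1,a_2)=\arccos\frac{a_1}{2\sqrt{-a_2}} .
\]
Following KMP, set $\lambda_{0,\delta}=G(a_{1,\delta},a_{2,\delta})$. The process $\{U_t\}$ enters our limits through the two numbers
\[
\tau=\frac{\gamma_U(0)}{\sigma^2},\qquad b=-\frac{2}{\sigma^2}\sum_{h\ge1}\gamma_U(h)\sin(h\lambda_0).
\]

\begin{lemma}\label{le1}
Under Assumption~\ref{as1}, $\lambda_{0,\delta}=\lambda_0+b\delta+o(\delta)$ as $\delta\to0$.
\end{lemma}

\noindent For white noise $b=0$. For a moving average of order one with $\gamma_U(1)\ne0$, however, $b\ne0$ at every $\lambda_0$. The best AR(2) approximation then misses $\lambda_0$ by a fixed multiple of the width of the peak.

\section{Exact Rate and Limit Distribution of the AR(2)-Based Estimator}

We use exactly the estimator of KMP. With $I_n(\lambda)=(2\pi n)^{-1}|\sum_{t=1}^nX_te^{-it\lambda}|^2$, let
\[
\widehat\gamma(h)=\frac{2\pi}{n}\sum_{1\le|j|\le\lfloor n/2\rfloor}I_n(2\pi j/n)\cos(2\pi jh/n).
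\]
Let $(\widehat a_1,\widehat a_2)$ solve $\widehat\gamma(h)=a_1\widehat\gamma(h-1)+a_2\widehat\gamma(h-2)$, $h=1,2$, and put $\widehat\lambda=G(\widehat a_1,\widehat a_2)$.

Our analysis takes place in the time domain and does not use the lemmas of KMP. Put $r=1-\delta$, $\omega=e^{i\lambda_0}$, $\theta=r\omega$ and $Z_t=X_t-\bar\theta X_{t-1}$. Then
\begin{equation}\label{Z}
Z_t=\theta Z_{t-1}+U_t=\sum_{j\ge0}\theta^jU_{t-j},\qquad
X_t=\frac{\im(\theta Z_t)}{\im\theta},\qquad X_{t-1}=\frac{\im Z_t}{\im\theta}.
\end{equation}
With $v=\E|Z_0|^2$, define
\[
S_n=\sum_{t=1}^nU_t\bar Z_{t-1},\quad V_n=\sum_{t=1}^n|Z_{t-1}|^2,\quad T_n=\sum_{t=1}^n\bar Z_{t-1}^2,\quad
J_n=\frac{\bar\omega[S_n]}{v\sqrt{n\delta}},\quad Q_n=\frac{V_n}{nv}.
\]
The first lemma gives the size of these statistics.

\begin{lemma}\label{le2}
Under Assumption~\ref{as1}, $2\delta v\to\sigma^2$ and the following assertions hold.
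\begin{enumerate}
\item[(i)] For absolutely summable complex coefficients,
\[
\var\Big(\sum_{s,t}g_{st}U_sU_t\Big)\le C\sum_{s,t}|g_{st}|^2,\qquad \Big\|\sum_tg_tU_t\Big\|_4^2\le C\sum_t|g_t|^2 .
\]
\item[(ii)] $|\E S_n|+|\E T_n|\le Cn$, \ $\|[S_n]\|_2\le C\sqrt{n/\delta}$, \ and \ $\|[T_n]\|_2+\delta\|[V_n]\|_2\le C(\sqrt{n/\delta}+1/\delta)$. In particular, $T_n=o_P(n/\delta)$.
\item[(iii)] If $n\delta\to\infty$, then $Q_n\pto1$. If $n\delta=O(1)$, then $n^2/V_n=O_P(1)$.
\end{enumerate}
\end{lemma}

To describe the limits, let $N_1,N_2$ be independent standard normal variables. Let $W$ be a complex process whose real and imaginary parts are independent standard Brownian motions. Let $Y(0)$ be circular complex normal with $\E|Y(0)|^2=1$, independent of $W$. For $c\in[0,\infty)$ define
\[
dY(u)=-cY(u)\,du+\sqrt c\,dW(u),\qquad J=\int_0^1\bar Y\,dW,\qquad Q=\int_0^1|Y|^2du .
\]
For $c=\infty$ put $J=N_1+iN_2$ and $Q=1$.

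\begin{lemma}\label{le3}
Let Assumptions~\ref{as1} and \ref{as2} hold and let $n\delta\to c\in[0,\infty]$.
\begin{enumerate}
\item[(i)] $(J_n,Q_n)\dto(J,Q)$. For $c<\infty$ this holds jointly with $v^{-1/2}(Z_0,\bar\omega^nZ_n)\dto(Y(0),Y(1))$.
\item[(ii)] For every $c$, the variable $\im J/\sqrt Q$ is standard normal and independent of $Q$.
\end{enumerate}
\end{lemma}

\noindent Assertion (ii) is the exact normality of the frequency estimator of a complex Ornstein--Uhlenbeck process, which goes back to Arat\'o, Kolmogorov and Sinai (1962); see also Liptser and Shiryaev (2001, Chapter 17). We are now ready for the first main result.

\begin{theorem}\label{th1}
Let Assumption~\ref{as1} hold, where $\beta=0$ is allowed, and let $\delta=\delta_n\to0$ at any speed.
\begin{enumerate}
\item[(i)] Each of $\widehat a_1-a_{1,\delta}$, $\widehat a_2-a_{2,\delta}$ and $\widehat\lambda-\lambda_{0,\delta}$ is $O_P\big(\sqrt{\delta/n}+1/n\big)$.
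\item[(ii)] If Assumption~\ref{as2} holds and $n\delta\to\infty$, then, with $\Xi=\tau N_1+i(N_2-bN_1)$,
\[
\sqrt{n/\delta}\,\big(\widehat a_1-a_{1,\delta},\ \widehat a_2-a_{2,\delta},\ \widehat\lambda-\lambda_{0,\delta}\big)
\dto\big(2\re(\omega\Xi),\ -2\re\Xi,\ \im\Xi\big).
\]
In particular, $\sqrt{n/\delta}\,(\widehat\lambda-\lambda_{0,\delta})\dto N(0,1+b^2)$.
\item[(iii)] If Assumption~\ref{as2} holds and $n\delta\to c<\infty$, then along any subsequence with $\omega^n\to\zeta$,
\[
n(\widehat\lambda-\lambda_{0,\delta})\dto\frac{\sqrt c\,\im J+cb+\Gamma}{Q}-cb,\qquad
\Gamma=\frac{x_1x_2-2x_2y_1+y_1y_2}{\sin\lambda_0},
\]
where $x_k=\im(\omega^kY(0))$ and $y_k=\im(\omega^k\zeta Y(1))$. The limit has no atoms if $c>0$ or $\zeta\ne1$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark.} By (i), the bound (\ref{kmp}) holds for all $\alpha\in(0,1]$ under the assumptions of KMP, so $n^{-2/3}$ is not a barrier. The AR(2) fit reaches the order $n^{-1}$ known from the estimation of a pole. Parts (ii) and (iii) supply the conjectured distribution theory. Since $(\omega^n)$ always has a limit point different from one, they also show that there is no sequence $\delta_n$ for which the bound on $\widehat\lambda-\lambda_{0,\delta}$ in (i) can be improved to $o_P$.

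As an estimator of $\lambda_0$, however, $\widehat\lambda$ is much less accurate. If $n\delta\to\infty$, then Lemma~\ref{le1} and (i) give $(\widehat\lambda-\lambda_0)/\delta\pto b$. For $b\ne0$ and $\alpha<1/3$ the error is therefore of larger order than $n^{-1/3}$.

\section{Estimating the Periodicity at the Optimal Rate}

Two effects limit $\widehat\lambda$. The bias $b\delta$ comes from the correlation between $U_t$ and $(X_{t-1},X_{t-2})$. The term $1/n$ comes from the periodogram joining the two ends of the sample. We therefore keep the AR(2) model but change the estimating equations. For a lag $m\ge1$, let $(\widetilde a_1,\widetilde a_2)$ solve
\begin{equation}\label{lagged}
\sum_{t=m+2}^n(X_t-a_1X_{t-1}-a_2X_{t-2})X_{t-m-k}=0,\qquad k=0,1,
\end{equation}
and put $\widetilde\lambda_m=\widetilde G(\widetilde a_1,\widetilde a_2)$. High order Yule--Walker equations of this kind are classical; see Gersch (1970), Chan and Langford (1982) and, for unit roots, Hall (1989). Here the lag will grow as the peak narrows. With $\widehat Z_t=X_t-e^{-i\widetilde\lambda_m}X_{t-1}$, define a standard error $\widehat s_m$ by
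\[
\widehat\sigma_m^2=\frac1{nm}\sum_{t=m+2}^n\big|\widehat Z_t-e^{im\widetilde\lambda_m}\widehat Z_{t-m}\big|^2,\qquad
\widehat s_m^{\,2}=\frac{\widehat\sigma_m^2}{2\sum_{t=2}^n|\widehat Z_t|^2}.
\]
When $n\delta\to0$, the amplitude of the cycle hardly changes within the sample, and it must not be degenerate. The next assumption ensures this.

\begin{assumption}\label{as3}
At least one of the following holds: $\liminf n\delta_n>0$; Assumption~\ref{as2}; $\{U_t\}$ is Gaussian.
\end{assumption}

\begin{theorem}\label{th2}
Let Assumptions~\ref{as1} and \ref{as3} hold. Let $m_n\ge1$ satisfy $m_n=o(n)$ and $m_n\delta=O(1)$. Let $m\asymp_Pm_n$ be either a nonrandom integer or a random power of two.
\begin{enumerate}
\item[(i)] $\widetilde\lambda_m-\lambda_0=O_P\big(\sqrt{\delta/n}+\delta m_n^{-\beta}\big)$.
\item[(ii)] If Assumption~\ref{as2} holds, $m_n\to\infty$, $m_n\delta\to0$ and $n\delta m_n^{-2\beta}\to0$, then
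\[
(\widetilde\lambda_m-\lambda_0)/\widehat s_m\dto N(0,1).
\]
If moreover $n\delta\to c\in[0,\infty]$, then $\sqrt{n/\delta}\,(\widetilde\lambda_m-\lambda_0)\dto\im J/Q$. This limit is standard normal for $c=\infty$ and Student's $t_2$ for $c=0$.
\end{enumerate}
\end{theorem}

Part (i) suggests a lag of order $1/\delta$. The order of $\delta$ can be read off the unexplained fraction of variance in a least squares AR(2) fit,
\[
\widehat d=\min_{a_1,a_2}\sum_{t=3}^n(X_t-a_1X_{t-1}-a_2X_{t-2})^2\Big/\sum_{t=3}^nX_t^2 .
\]

\begin{lemma}\label{le4}
Under Assumptions~\ref{as1} and \ref{as3}, $\widehat d\asymp_P\delta$.
\end{lemma}

Let $\langle x\rangle$ be the largest power of two not exceeding $\max(x,1)$, and put
\[
\widehat m=\big\langle\min(1/\widehat d,\ n/\log n)\big\rangle,\qquad \psi_n=\sqrt{\delta/n}+\delta^{1+\beta}.
\]
The lag $\widehat m$ depends on the data only. For $\beta>0$ and $K>1$, let $\mathcal C=\mathcal C(\beta,K)$ be the set of pairs $(\lambda_0,\{U_t\})$ such that $\{U_t\}$ is centered, stationary and Gaussian, and
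\[
\sin\lambda_0\ge1/K,\qquad \sigma^2\ge1/K,\qquad\sum_h(1+|h|)^\beta|\gamma_U(h)|\le K .
\]
In the second main result, infima are taken over all estimators $\check\lambda$ based on $X_1,\dots,X_n$, including those that know $\delta$, $\beta$ and $K$.

\begin{theorem}\label{th3}
Let $\beta>0$, $K>1$, and let $\delta=\delta_n\to0$ at any speed.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as1} and \ref{as3}, $\widetilde\lambda_{\widehat m}-\lambda_0=O_P(\psi_n)$. Moreover,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal C}\ \Pb\big(|\widetilde\lambda_{\widehat m}-\lambda_0|>M\psi_n\big)=0 .
\]
\item[(ii)] There is an $\varepsilon>0$ such that
$\displaystyle\liminf_{n\to\infty}\ \inf_{\check\lambda}\sup_{\mathcal C}\Pb\big(|\check\lambda-\lambda_0|\ge\varepsilon\psi_n\big)\ge1/4$.
\item[(iii)] If $n\delta\to\infty$, then for every $x>0$,
\[
\liminf_{n\to\infty}\ \inf_{\check\lambda}\sup_{\mathcal C}\Pb\big(\sqrt{n/\delta}\,|\check\lambda-\lambda_0|>x\big)\ge\Pb(|N_1|>x).
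\]
\end{enumerate}
\end{theorem}

\noindent{\bf Remark.}
\begin{enumerate}
\item[(i)] In the setting of KMP, where $\beta=1$ and $\delta\sim n^{-\alpha}$, the rates for $\lambda_0$ are as follows.
\[
\begin{array}{l|ccc}
 &0<\alpha\le1/3&1/3<\alpha\le1&\alpha>1\\ \hline
\rule{0pt}{13pt}\widehat\lambda\ \ (b\ne0)&n^{-\alpha}&n^{-\alpha}&n^{-1}\\
\widetilde\lambda_{\widehat m}\text{ and minimax rate}&n^{-2\alpha}&n^{-(1+\alpha)/2}&n^{-(1+\alpha)/2}
\end{array}
\]
Thus, in the range $\alpha<1/3$ of (\ref{kmp}), no estimator attains the rate $n^{-(1+\alpha)/2}$ for $\lambda_0$ uniformly over $\mathcal C$. For every $\alpha\ge1/3$ the lagged fit does.
\item[(ii)] For $\beta>0$ the lag $m=\lfloor n^{1/(1+2\beta)}\rfloor$ meets the lag conditions of Theorem~\ref{th2}(ii) whenever $n\delta^{1+2\beta}\to0$. For $\delta\sim n^{-\alpha}$ with any $\alpha>1/(1+2\beta)$, so does $m=\langle\min(1/\widehat d,n)/\log n\rangle$, which uses neither $\alpha$ nor $\beta$. The interval $\widetilde\lambda_m\pm1.96\,\widehat s_m$ then has asymptotic level $95\%$, whether $n\delta$ vanishes, stays bounded or diverges. By Theorem~\ref{th3}(ii), accuracy $\sqrt{\delta/n}$ cannot hold uniformly if $n\delta^{1+2\beta}\to\infty$.
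\item[(iii)] For $n\delta\to\infty$ the limit $N(0,1)$ in Theorem~\ref{th2}(ii) matches the bound in Theorem~\ref{th3}(iii). That bound is derived with $\{U_t\}$ known to be Gaussian white noise. Compared with $\widehat\lambda$, the lagged fit removes the bias and also lowers the variance from $1+b^2$ to $1$.
\end{enumerate}

\section{Auxiliary Results and Proofs}

By passing to subsequences we may always assume that $n\delta\to c\in[0,\infty]$. We first collect some elementary facts.

Since $\im\theta\neq0$, the formulas
\begin{equation}\label{coord}
a_1=2\re(\theta+w),\qquad a_2=-r^2-2\re(\bar\theta w)
\end{equation}
define a bijection between $w\in\mathbb C$ and $(a_1,a_2)\in\mathbb R^2$, under which
\begin{equation}\label{resid}
X_t-a_1X_{t-1}-a_2X_{t-2}=U_t-wZ_{t-1}-\bar w\bar Z_{t-1}.
\end{equation}
Write $G_\delta(w)$ and $\widetilde G_\delta(w)$ for $G$ and $\widetilde G$ in this coordinate. Both are smooth in $(\delta,w)$ near $(0,0)$. For $\delta=0$ and $w=\omega(x+iy)$, both arguments of $\arccos$ equal $\cos\lambda_0-y\sin\lambda_0+O(|w|^2)$. For $w=0$ they equal $(1+\delta^2/(2r))\cos\lambda_0$ and $\cos\lambda_0$. Hence $G_\delta(0)=\lambda_0+O(\delta^2)$, $\widetilde G_\delta(0)=\lambda_0$, and
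\begin{equation}\label{taylor}
G_\delta(w)-G_\delta(w')=\im\big(\bar\omega(w-w')\big)+O\big((\delta+|w|+|w'|)|w-w'|\big),
\end{equation}
with the same expansion for $\widetilde G_\delta$. Next, if $|p|<|q|$, the equation $qw+p\bar w=s$ has a unique solution, and
\begin{equation}\label{solve}
|w-s/q|\le|s/q|\,\frac{|p|}{|q|-|p|}.
\end{equation}
From (\ref{Z}) we get
\begin{equation}\label{mom}
v=\frac1{1-r^2}\sum_hr^{|h|}\omega^h\gamma_U(h),\qquad
\mu_k:=\E(U_t\bar Z_{t-k})=\sum_{j\ge0}\bar\theta^j\gamma_U(k+j).
\end{equation}
Thus $2\delta v\to\sigma^2$, $\bar\omega\mu_1\to\sigma^2(1-\tau+ib)/2$ and $|\mu_k|\le\sum_{h\ge k}|\gamma_U(h)|\le Ck^{-\beta}$. Squaring the recursion in (\ref{Z}) and summing gives
\begin{align}
(1-r^2)V_n&=|Z_0|^2-|Z_n|^2+2\re(\bar\theta S_n)+\textstyle\sum_{t=1}^nU_t^2,\label{idV}\\
(1-\bar\theta^2)T_n&=\bar Z_0^2-\bar Z_n^2+2\bar\theta S_n+\textstyle\sum_{t=1}^nU_t^2.\label{idT}
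\end{align}
Since $|1\pm\theta|\ge\sin\lambda_0$, taking expectations in (\ref{idT}) shows that $\E\bar Z_0^2=O(1)$.

\medskip
\noindent{\bf Proof of Lemma~\ref{le1}:}
Let $w_\delta$ be the coordinate of $(a_{1,\delta},a_{2,\delta})$. The residual (\ref{resid}) is then orthogonal to $X_{t-1}$ and $X_{t-2}$, so that
\begin{equation}\label{pop}
vw_\delta+\E(\bar Z_0^2)\,\bar w_\delta=\mu_1 .
\end{equation}
By (\ref{solve}), $w_\delta=(\mu_1/v)(1+O(\delta))$. Therefore
\begin{equation}\label{wdelta}
\bar\omega w_\delta/\delta\to1-\tau+ib,
\end{equation}
and the assertion follows from (\ref{taylor}) with $w'=0$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{le2}:}
(i) We have
\[
\cov(U_sU_t,U_{s'}U_{t'})=\gamma_U(s-s')\gamma_U(t-t')+\gamma_U(s-t')\gamma_U(t-s')+{\rm cum}(U_s,U_t,U_{s'},U_{t'}).
\]
The sum of the absolute values over $(s',t')$ is bounded uniformly in $(s,t)$. The first bound follows from $2|g_{st}g_{s't'}|\le|g_{st}|^2+|g_{s't'}|^2$. In the same way $\E|\sum g_tU_t|^2\le C\sum|g_t|^2$. Together with the first bound for $g_{st}=g_s\bar g_t$, this gives the second.

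In particular $\|Z_t\|_4^2\le C/\delta$. We also note that the squared moduli of the coefficients of the linear form $Z_{s+k}-\omega^kZ_s$ sum to at most $k+(1-r^k)^2/(1-r^2)\le2k$. Hence
\begin{equation}\label{incr}
\|Z_{s+k}-\omega^kZ_s\|_4\le C\sqrt k .
\end{equation}

(ii) The means are $n\mu_1$ and $n\E\bar Z_0^2$. By (i), for every $k\ge1$ and every set $I$ of at most $n$ integers,
\begin{equation}\label{Sk}
\var\Big(\sum_{t\in I}U_t\bar Z_{t-k}\Big)\le Cn/\delta ,\qquad \var\Big(\sum_{t\in I}U_t^2\Big)\le Cn .
\end{equation}
The remaining bounds follow by centering (\ref{idV}) and (\ref{idT}).

(iii) The first claim follows from (ii) and $\E Q_n=1$. For the second, let $m\le n$, let $I$ be an interval of at most $n$ integers, and put
\[
F=\sum_{t\in I}|Z_t-\theta^mZ_{t-m}|^2=\sum_{t\in I}\Big|\sum_{j=0}^{m-1}\theta^jU_{t-j}\Big|^2 .
\]
Each summand has mean $\sum_{j,k<m}r^{j+k}\omega^{j-k}\gamma_U(j-k)$. As a quadratic form in $\{U_t\}$, $F$ has at most $4nm$ nonzero coefficients, each of modulus at most $m$. Thus
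\begin{equation}\label{block}
\Big|\frac{\E F}{m|I|}-\sigma^2\Big|\le Cm\delta+\sum_h\min\Big(1,\frac{|h|}m\Big)|\gamma_U(h)|,\qquad\var(F)\le Cnm^3 .
\end{equation}
Take $m=\lfloor\varepsilon n\rfloor$ and $I=\{m,\dots,n-1\}$, so that $F\le4V_n$. As $n\delta=O(1)$, we have $\E F\ge nm\sigma^2/2$ for small $\varepsilon$ and large $n$. Chebyshev's inequality gives $\Pb(V_n<nm\sigma^2/16)\le C\varepsilon$, with $C$ free of $\varepsilon$. This proves the claim. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{le3}:}
(i) We use the martingale approximation of Gordin (1969), shifted to frequency $\lambda_0$. For $|z|\le1$ put
\[
H_t(z)=\sum_{j\ge1}\bar z^{\,j-1}\E_tU_{t+j},\qquad D_t(z)=U_t+\bar zH_t(z)-H_{t-1}(z).
\]
By Assumption~\ref{as2} these stationary sequences are bounded and continuous in $z$ as elements of $L^4$, and $\E_{t-1}D_t(z)=0$. Let $D_t=D_t(\omega)$. Then
\begin{equation}\label{cob}
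\bar\omega^tU_t=\bar\omega^tD_t+\bar\omega^tH_{t-1}(\omega)-\bar\omega^{t+1}H_t(\omega).
\end{equation}
Summation shows that $\E|D_0|^2=\lim_kk^{-1}\E|\sum_{t=1}^k\bar\omega^tU_t|^2=\sigma^2$.

Put $\xi_t=[\E_{t-1}|D_t|^2]$ and $\xi_t'=[\E_{t-1}D_t^2]$. Since $\bigcap\mathcal F_t$ is trivial, reverse martingale convergence gives $|\E\xi_0\bar\xi_{-h}|\le\|\E_{-h}\xi_0\|_2\|\xi_0\|_2\to0$, and likewise for $\xi'$. Consequently, for nonrandom complex weights,
\begin{equation}\label{lln}
\Big\|\sum_te_{nt}\xi_t\Big\|_2+\Big\|\sum_te_{nt}\xi'_t\Big\|_2\to0\qquad\text{if }\sum_t|e_{nt}|=O(1)\text{ and }\sup_t|e_{nt}|\to0 .
\end{equation}
We shall apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). It states that the sum of a martingale difference array is asymptotically normal if the Lindeberg condition holds and the sum of the conditional variances converges in probability to a constant. Complex and vector valued arrays are covered by the Cram\'er--Wold device.

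\smallskip
\noindent Case $c=\infty$: Write $H_t=H_t(\theta)$. From $\bar\theta\bar Z_{t-1}=\bar Z_t-U_t$ we obtain
\[
S_n=\sum_{t=1}^nD_t(\theta)\bar Z_{t-1}+H_0\bar Z_0-H_n\bar Z_n+\sum_{t=1}^nH_tU_t .
\]
The two middle terms are $O(\delta^{-1/2})$ in $L^2$. Let $\eta_j=\sum_{k\ge0}\|\E_0(U_kU_{k+j})-\gamma_U(j)\|_2$. Each summand is at most $\|U_k\E_kU_{k+j}\|_2\le\|U_0\|_4\|\E_0U_j\|_4$, so $\eta_j\to0$ by Assumption~\ref{as2} and dominated convergence. Hence
\[
\var\Big(\sum_{t=1}^nH_tU_t\Big)\le Cn\sum_{k\ge0}\|\E_0[H_kU_k]\|_2\le Cn\sum_{j\ge1}r^{j-1}\eta_j=o(n/\delta).
\]
Replacing $D_t(\theta)$ by $D_t$ changes the first sum by at most $\sqrt n\|D_0(\theta)-D_0\|_4\|Z_0\|_4=o(\sqrt{n/\delta})$ in $L^2$. Thus $J_n=\sum_{t=1}^nd_t+o_P(1)$ with $d_t=\bar\omega D_t\bar Z_{t-1}/(v\sqrt{n\delta})$, and
\[
\sum_t\E_{t-1}|d_t|^2=\frac{\sigma^2V_n+\sum_t\xi_t|Z_{t-1}|^2}{n\delta v^2},\qquad
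\sum_t\E_{t-1}d_t^2=\bar\omega^2\,\frac{\E(D_0^2)T_n+\sum_t\xi_t'\bar Z_{t-1}^2}{n\delta v^2}.
\]
Split $\{1,\dots,n\}$ into blocks $\{s+1,\dots,s+k\}$ of fixed length $k$ and a remainder. In each block replace $Z_{s+j}$ by $\omega^jZ_s$. By (\ref{incr}) and H\"older's inequality,
\[
\frac1{nv}\E\Big|\sum_t\xi'_t\bar Z_{t-1}^2\Big|\le C\sqrt{k/v}+Ck/n+C\Big\|\frac1k\sum_{j=0}^{k-1}\bar\omega^{2j}\xi'_{j+1}\Big\|_2 .
\]
Let $n\to\infty$ and then $k\to\infty$. By (\ref{lln}) the left side tends to zero. The same argument applies to $\sum_t\xi_t|Z_{t-1}|^2$. By Lemma~\ref{le2}, the two conditional sums therefore converge in probability to $2$ and $0$. Finally, for $A_n=\{|d_1|>\varepsilon\}$ we have $\Pb(A_n)\le C/(n\varepsilon^2)$, so that
\[
n\E\big(|d_1|^21_{A_n}\big)\le C\big(\E|D_1|^41_{A_n}\big)^{1/2}\to0 .
\]
This is the Lindeberg condition, and $J_n\dto N_1+iN_2$ follows. Lemma~\ref{le2}(iii) gives $Q_n\pto1$.

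\smallskip
\noindent Case $c<\infty$: For $u\in[0,1]$ put
\[
Y_n(u)=v^{-1/2}\bar\omega^{\lfloor nu\rfloor}Z_{\lfloor nu\rfloor},\qquad W_n(u)=(n\delta v)^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}\bar\omega^tU_t .
\]
Each of these variables has the form $\sum_tg_{nt}\bar\omega^tU_t$ with real weights such that $\sum_tg_{nt}^2=O(1)$ and the total variation of $t\mapsto g_{nt}$ tends to zero. By (\ref{cob}) and summation by parts, replacing $U_t$ by $D_t$ causes an error $o(1)$ in $L^2$. For two such weight sequences, summation by parts and $\omega^2\ne1$ give $\sum_tg_{nt}g_{nt}'\bar\omega^{2t}\to0$. Together with (\ref{lln}) this yields
\[
\sum_tg_{nt}g'_{nt}\E_{t-1}|D_t|^2=\sigma^2\sum_tg_{nt}g'_{nt}+o_P(1),\qquad\sum_tg_{nt}g'_{nt}\bar\omega^{2t}\E_{t-1}D_t^2=o_P(1).
\]
For the pairs $(Y_n(u),Y_n(u'))$, $(W_n(u),W_n(u'))$ and $(Y_n(u),W_n(u'))$, the geometric sums $\sigma^2\sum g_{nt}g'_{nt}$ converge to
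\[
e^{-c|u-u'|},\qquad2\min(u,u'),\qquad2\sqrt c\int_0^{\min(u,u')}e^{-c(u-s)}ds ,
\]
respectively. These are the covariances of $(Y,W)$. Lyapunov's condition holds since $\sum_tg_{nt}^4\to0$, and the infinite sums can be truncated with an error $o(1)$ in $L^2$. So the finite dimensional distributions of $(Y_n,W_n)$ converge to those of $(Y,W)$, and so do the covariances.

Now $J_n$ is the centered version of $\sum_{t=1}^n\bar Y_n(\frac{t-1}n)\{W_n(\frac tn)-W_n(\frac{t-1}n)\}$, and $Q_n=n^{-1}\sum_{t=1}^n|Y_n(\frac{t-1}n)|^2$. For fixed $p$ define
\[
J_{n,p}=\sum_{l=0}^{p-1}\bar Y_n(\tfrac lp)\big\{W_n(\tfrac{l+1}p)-W_n(\tfrac lp)\big\},\qquad Q_{n,p}=\frac1p\sum_{l=0}^{p-1}|Y_n(\tfrac lp)|^2 .
\]
Lemma~\ref{le2}(i), the coefficient bound preceding (\ref{incr}), and (\ref{incr}) itself give
\[
\|J_n-[J_{n,p}]\|_2^2\le C\delta(n/p+1),\qquad\E|Q_n-Q_{n,p}|\le C\sqrt{\delta(n/p+1)}+Cp/n .
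\]
Both bounds vanish as first $n\to\infty$ and then $p\to\infty$. For fixed $p$, $\E J_{n,p}\to0$ by the convergence of covariances, and $(J_{n,p},Q_{n,p})$ converges in law to the corresponding It\^o and Riemann sums of $(Y,W)$, jointly with $(Y_n(0),Y_n(1))$. These sums tend to $(J,Q)$ in probability as $p\to\infty$. Assertion (i) follows (Billingsley, 1999, Theorem 3.2).

(ii) This is immediate for $c=\infty$, and also for $c=0$, where $J=\bar Y(0)W(1)$ and $Q=|Y(0)|^2$. Let $0<c<\infty$. Then $e^{cu}Y(u)$ is a time changed planar Brownian motion, so $Y$ has no zeros almost surely. By L\'evy's characterization, $B_1+iB_2=\int_0^\cdot(\bar Y/|Y|)\,dW$ is a planar Brownian motion independent of $Y(0)$. By It\^o's formula, $\rho=|Y|^2$ solves
\[
d\rho=2c(1-\rho)\,du+2\sqrt{c\rho}\,dB_1 .
\]
The drift is Lipschitz and the diffusion coefficient is H\"older of order $1/2$, so the solution is strong and unique (Yamada and Watanabe, 1971). Hence $|Y|$ is a function of $(Y(0),B_1)$ and is independent of $B_2$. Given $(Y(0),B_1)$, the variable $\im J=\int_0^1|Y|\,dB_2$ is therefore $N(0,Q)$. \hfill$\Box$

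\medskip
\noindent{\bf Proof of Theorem~\ref{th1}:}
Let $X_t^\circ$ be the $n$-periodic extension of $X_1,\dots,X_n$. The sum defining $\widehat\gamma$ omits frequency zero and, for even $n$, counts frequency $\pi$ twice. Discrete Fourier inversion therefore gives
\[
n\widehat\gamma(h)=\sum_{t=1}^nX_t^\circ X^\circ_{t-h}-e_++(-1)^h1_{\{n\text{ even}\}}e_-,\qquad e_\pm=\frac1n\Big(\sum_{t=1}^n(\pm1)^tX_t\Big)^2 .
\]
Let $R=\max\{|X_t|:t=-1,0,1,2,n-1,n\}$. By (\ref{Z}), $R\le C(|Z_0|+|Z_2|+|Z_n|)$. Summing (\ref{model}) against $(\pm1)^t$ yields $|1\mp\theta|^2\sum(\pm1)^tX_t=\sum(\pm1)^tU_t+O(R)$. Hence $e_\pm\le CR^2/n+O_P(1)$.

Subtract $\theta$ times the second Yule--Walker equation from the first. As $\theta$ is not real, the result is equivalent to the two real equations. With $Z_t^\circ=X_t^\circ-\bar\theta X^\circ_{t-1}$ and $\widehat w$ the coordinate of $(\widehat a_1,\widehat a_2)$, it reads
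\[
\sum_{t=1}^n\big(Z_t^\circ-\theta Z^\circ_{t-1}-\widehat wZ^\circ_{t-1}-\overline{\widehat w}\,\bar Z^\circ_{t-1}\big)\bar Z^\circ_{t-1}=\ell(\widehat w).
\]
Here $\ell$ is affine in $(w,\bar w)$ with coefficients $O(e_++e_-)$. For $t\ge3$ the summands do not change if $Z^\circ$ is replaced by $Z$. Therefore
\begin{equation}\label{yw}
(V_n+\epsilon_1)\widehat w+(T_n+\epsilon_2)\overline{\widehat w}=S_n+\epsilon_0,\qquad|\epsilon_j|\le CR^2+O_P(1).
\end{equation}
In particular $\epsilon_j=O_P(1/\delta)$.

(i) First let $c>0$. Put $\Delta=\widehat w-w_\delta$ and subtract $n$ times (\ref{pop}) from (\ref{yw}). This gives
\begin{equation}\label{ywc}
(V_n+\epsilon_1)\Delta+(T_n+\epsilon_2)\bar\Delta=[S_n]-w_\delta[V_n]-\bar w_\delta[T_n]+O_P(1/\delta).
\end{equation}
By Lemma~\ref{le2} and $w_\delta=O(\delta)$, the right side is $O_P(\sqrt{n/\delta}+1/\delta)$. Moreover $V_n\asymp_Pn/\delta$, while $T_n,\epsilon_1,\epsilon_2$ are $o_P(n/\delta)$. By (\ref{solve}), $\Delta=O_P(\sqrt{\delta/n}+1/n)$.

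Now let $c=0$ and put $\Lambda=|Z_0|^2+n$. For $0\le t\le n$ write $Z_t=\theta^tZ_0+Z_t'$, where $\E|Z'_t|^2\le Cn$. Then $R^2/\Lambda=O_P(1)$. In
\[
S_n=\bar Z_0\sum_{t=1}^n\bar\theta^{t-1}U_t+\sum_{t=1}^nU_t\bar Z'_{t-1},
\]
the first sum is $O_P(\sqrt n)$, and the second has mean $O(n)$ and variance $O(n^2)$. Using also (\ref{idT}), we see that $S_n/\Lambda$, $T_n/\Lambda$ and $\epsilon_j/\Lambda$ are $O_P(1)$. On the other hand,
\[
nr^{2n}|Z_0|^2\le2V_n+2\sum_{t=1}^n|Z'_{t-1}|^2=2V_n+O_P(n^2).
\]
Since $r^{2n}\to1$, Lemma~\ref{le2}(iii) gives $n\Lambda/V_n=O_P(1)$. By (\ref{yw}) and (\ref{solve}), $\widehat w=O_P(1/n)$. As $w_\delta=o(1/n)$, also $\Delta=O_P(1/n)$.

In both cases assertion (i) follows from (\ref{coord}) and (\ref{taylor}).

(ii) Here $1/\delta=o(\sqrt{n/\delta})$. Centering (\ref{idV}) gives $\delta[V_n]=\re(\bar\omega[S_n])+o_P(\sqrt{n/\delta})$, and $\bar w_\delta[T_n]=o_P(\sqrt{n/\delta})$. From (\ref{ywc}), (\ref{solve}), (\ref{wdelta}) and $Q_n\pto1$ we obtain
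\[
\sqrt{n/\delta}\,\bar\omega\Delta=J_n-(1-\tau+ib)\re J_n+o_P(1)\dto\Xi .
\]
The assertion follows again from (\ref{coord}) and (\ref{taylor}).

(iii) Now $V_n\asymp_Pnv$ by Lemma~\ref{le3}, and $S_n+\epsilon_0=O_P(v)$. By (\ref{yw}), (\ref{solve}) and (\ref{taylor}),
\begin{equation}\label{loc}
n(\widehat\lambda-\lambda_0)=\frac1{Q_n}\Big\{\sqrt{n\delta}\,\im J_n+\frac nv\im(\bar\omega\mu_1)+\frac1v\im(\bar\omega\epsilon_0)\Big\}+o_P(1).
\end{equation}
The second term in braces tends to $cb$. Since $Z_0^\circ=Z_n$, $Z_2^\circ=Z_2$, and $e_\pm$, $U_1\bar Z_0$, $U_2\bar Z_1$ are $o_P(v)$, we have
\[
\epsilon_0=\bar Z_n(Z_1^\circ-\theta Z_n)+\bar Z_1^\circ(Z_2-\theta Z_1^\circ)+o_P(v),\qquad Z_1^\circ=X_1-\bar\theta X_n .
\]
Because $\bar\omega\theta$ is real, and by (\ref{incr}),
\begin{align*}
\im(\bar\omega\epsilon_0)&=\im\{\bar Z_1^\circ(\bar\omega Z_2-\omega Z_n)\}+o_P(v)=\im\{\bar Z_1^\circ(Z_1-Z_{n+1})\}+o_P(v)\\
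&=\im\theta\,(X_0X_1-2X_1X_n+X_nX_{n+1})+o_P(v).
\end{align*}
By (\ref{Z}), (\ref{incr}) and Lemma~\ref{le3}, the vector $v^{-1/2}\sin(\lambda_0)(X_0,X_1,X_n,X_{n+1})$ converges in law to $(x_1,x_2,y_1,y_2)$, jointly with $(J_n,Q_n)$. The stated limit follows from (\ref{loc}) and $n(\lambda_{0,\delta}-\lambda_0)\to cb$.

It remains to exclude atoms. For $c=0$ we have $Y(1)=Y(0)=\sqrt Qe^{i\phi}$ with $\phi$ uniform. The identity $2\im x\im y=\re(x\bar y-xy)$ shows that $\Gamma/Q$ is a constant minus $\re\{\omega^3(1-\zeta)^2e^{2i\phi}\}/(2\sin\lambda_0)$. This has no atoms if $\zeta\ne1$. For $c>0$ we use $B_1,B_2$ from the proof of Lemma~\ref{le3}(ii). By It\^o's formula, the increment of $\arg Y$ over $[0,1]$ is $\sqrt c\int_0^1|Y|^{-1}dB_2$. Condition on this integral and on $(Y(0),B_1)$. Then $Q$ and $\Gamma$ are fixed, and $\im J$ is normal with variance $Q-(\int_0^1|Y|^{-2}du)^{-1}$. This variance is positive by the Cauchy--Schwarz inequality, since $|Y|$ is not constant. \hfill$\Box$

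\medskip
\noindent{\bf Proof of Theorem~\ref{th2}:}
We first show that Assumption~\ref{as3} implies
\begin{equation}\label{nondeg}
V_n\asymp_Pn/\delta .
\end{equation}
The upper bound follows from $\E Q_n=1$. The lower bound follows from Lemma~\ref{le2}(iii) if $c>0$, and from Lemma~\ref{le3} under Assumption~\ref{as2}. If $c=0$ and $\{U_t\}$ is Gaussian, then $Q_n=|Z_0|^2/v+o_P(1)$ by (\ref{incr}). The Gaussian variable $Z_0/\sqrt v$ converges in law to $Y(0)$ because $\E Z_0^2/v\to0$. This proves (\ref{nondeg}).

(i) Let $m$ be nonrandom, and let sums over $t$ run from $m+2$ to $n$ unless indicated otherwise. By (\ref{resid}), the equations (\ref{lagged}) are equivalent to
\[
V^{(m)}w+T^{(m)}\bar w=S^{(m)},
\]
where $V^{(m)}=\sum_tZ_{t-1}\bar Z_{t-m}$, $T^{(m)}=\sum_t\bar Z_{t-1}\bar Z_{t-m}$ and $S^{(m)}=\sum_tU_t\bar Z_{t-m}$. Insert
\begin{equation}\label{back}
Z_{t-1}=\theta^{m-1}Z_{t-m}+\sum_{j=0}^{m-2}\theta^jU_{t-1-j}
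\end{equation}
into $V^{(m)}$ and $T^{(m)}$. By (\ref{Sk}), the sum over $j$ contributes a term whose $L^2$ norm is at most
\[
n\sum_{k=1}^{m-1}|\mu_k|+Cm\sqrt{n/\delta}=o(n/\delta).
\]
Here we used $|\mu_k|\le\sum_{h\ge k}|\gamma_U(h)|\to0$, $m\delta=O(1)$ and $m=o(n)$. The sums $\sum_t|Z_{t-m}|^2$ and $\sum_t\bar Z_{t-m}^2$ differ from $V_n$ and $T_n$ by $m+1$ terms, hence by $O_P(m/\delta)$. Therefore
\[
V^{(m)}=\theta^{m-1}V_n+o_P(n/\delta),\qquad T^{(m)}=o_P(n/\delta).
\]
Since $r^m$ is bounded away from zero, (\ref{nondeg}) and (\ref{solve}) show that the solution is
\begin{equation}\label{wm}
w^{(m)}=\frac{\bar\theta^{m-1}S^{(m)}}{r^{2m-2}V_n}\,(1+o_P(1)).
\end{equation}
By (\ref{mom}) and (\ref{Sk}), $|\E S^{(m)}|\le Cnm^{-\beta}$ and $\var(S^{(m)})\le Cn/\delta$. Thus $w^{(m)}=O_P(\sqrt{\delta/n}+\delta m^{-\beta})$. Assertion (i) follows from (\ref{taylor}) for $\widetilde G_\delta$ and from $\widetilde G_\delta(0)=\lambda_0$.

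(ii) Now $r^m\to1$ and $\E S^{(m)}=o(\sqrt{n/\delta})$. By (\ref{back}),
\[
S_n-\bar\theta^{m-1}S^{(m)}=\sum_{t=1}^{m+1}U_t\bar Z_{t-1}+\sum_tU_t\sum_{j=0}^{m-2}\bar\theta^jU_{t-1-j}.
\]
By Lemma~\ref{le2}(i) this has variance at most $C(m/\delta+nm)=o(n/\delta)$. Hence $\bar\theta^{m-1}S^{(m)}=[S_n]+o_P(\sqrt{n/\delta})$, and (\ref{wm}) and (\ref{taylor}) give
\begin{equation}\label{lin}
\sqrt{n/\delta}\,(\widetilde\lambda_m-\lambda_0)=\im J_n/Q_n+o_P(1).
\end{equation}
For the standard error, put $\epsilon=|e^{i\widetilde\lambda_m}-\theta|=O_P(\delta+\sqrt{\delta/n})$. Then $|\widehat Z_t-Z_t|=\epsilon|X_{t-1}|$, so that $\sum_{t=2}^n|\widehat Z_t|^2=V_n(1+o_P(1))$. Furthermore,
\[
\big|(\widehat Z_t-e^{im\widetilde\lambda_m}\widehat Z_{t-m})-(Z_t-\theta^mZ_{t-m})\big|\le\epsilon\,(|X_{t-1}|+|X_{t-m-1}|+m|Z_{t-m}|).
\]
The sum of the squares of these differences, divided by $nm$, is $O_P(m\epsilon^2/\delta)=O_P(m\delta+m/n)=o_P(1)$. By (\ref{block}), $(nm)^{-1}\sum_t|Z_t-\theta^mZ_{t-m}|^2\pto\sigma^2$. So $\widehat\sigma_m^2\pto\sigma^2$ and
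\begin{equation}\label{se}
(n/\delta)\,\widehat s_m^{\,2}\,Q_n\pto1 .
\end{equation}
Assertion (ii) follows from (\ref{lin}), (\ref{se}) and Lemma~\ref{le3}. For $c=0$, $2Q$ is $\chi_2^2$ distributed, which gives the $t_2$ law.

Finally let $m$ be a random power of two. Given $\varepsilon>0$, there is a $k$ such that, for large $n$ and with probability at least $1-\varepsilon$, $m$ is one of the numbers $\max(1,2^j\langle m_n\rangle)$, $|j|\le k$. The bound in (i) and the expansions (\ref{lin}) and (\ref{se}) hold simultaneously for these finitely many nonrandom sequences, and $J_n$ and $Q_n$ do not depend on $j$. Hence they hold for $m$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{le4}:}
By (\ref{Z}), the denominator of $\widehat d$ equals $(V_n-\re T_n)/(2(\im\theta)^2)+O_P(1/\delta)$, which is $\asymp_Pn/\delta$ by (\ref{nondeg}). Least squares is the case $m=1$ of (\ref{lagged}), so the numerator equals $\sum_{t=3}^nU_t^2-2\re(\overline{w^{(1)}}S^{(1)})$. By (\ref{wm}) the last term is $O_P\{(\delta/n)(n^2+n/\delta)\}=o_P(n)$. By (\ref{Sk}) the numerator is therefore $n\gamma_U(0)+o_P(n)$. \hfill$\Box$

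\medskip
\noindent{\bf Proof of Theorem~\ref{th3}:}
(i) By Lemma~\ref{le4}, Theorem~\ref{th2}(i) applies to $\widehat m$ with $m_n=\min(1/\delta,n/\log n)$. If $m_n=1/\delta$, then $\delta m_n^{-\beta}=\delta^{1+\beta}$. Otherwise $n\delta\le\log n$, and
\[
\delta m_n^{-\beta}\le\sqrt{\delta/n}\,(\log n)^{1/2+\beta}n^{-\beta}\le C\sqrt{\delta/n}.
\]
This proves the first claim. For the second it suffices to obtain the same $O_P$ bound along an arbitrary sequence of elements of $\mathcal C$. The fourth order cumulants vanish on $\mathcal C$. Apart from Gaussianity, the proofs of (\ref{taylor}), Lemma~\ref{le2}, Theorem~\ref{th2}(i) and Lemma~\ref{le4} use $(\lambda_0,\{U_t\})$ only through lower bounds on $\sin\lambda_0$, $\sigma^2$ and $\gamma_U(0)$, an upper bound on $\sum|\gamma_U(h)|$, and the decay of the tails of this series. On $\mathcal C$ we have $\sum_{|h|\ge k}|\gamma_U(h)|\le Kk^{-\beta}$. This implies that $2\delta v-\sigma^2\to0$ uniformly. It also gives $1/K\le\sigma^2\le2k\gamma_U(0)+Kk^{-\beta}$ for all $k$, which bounds $\gamma_U(0)$ from below. So those proofs apply along any such sequence.

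(ii) Let $\{U_t\}$ be i.i.d.\ standard normal, and let $\Pb_h$ be the law of the sample at frequency $\pi/2+h\sqrt{\delta/n}$. For fixed $h$ and large $n$ this model belongs to $\mathcal C$. Under $\Pb_h$,
\[
X_t=\kappa X_{t-1}-r^2X_{t-2}+U_t,\qquad\kappa=-2r\sin(h\sqrt{\delta/n}).
\]
The lag one autocorrelation is $\rho_1=\kappa/(1+r^2)\to0$, and the variance is $\{(1-r^4)(1-\rho_1^2)\}^{-1}$. So the covariance matrix of $2\sqrt\delta(X_1,X_2)$ tends to the identity for every $h$. It follows that, under $\Pb_0$,
\begin{equation}\label{lr}
\log\frac{d\Pb_h}{d\Pb_0}=\kappa\sum_{t=3}^nX_{t-1}U_t-\frac{\kappa^2}2\sum_{t=3}^nX_{t-1}^2+o(1),
\end{equation}
where the remainder is the contribution of $(X_1,X_2)$ and tends to zero in $L^1$. The Kullback--Leibler divergence of $\Pb_0$ from $\Pb_h$ thus tends to $h^2/2$. For $h=1$, Pinsker's inequality bounds the total variation distance by $1/2+o(1)$. Under one of $\Pb_0$ and $\Pb_1$, any estimator therefore errs by at least $\frac12\sqrt{\delta/n}$ with probability at least $1/4-o(1)$.

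For the second term of $\psi_n$, keep the process $\{X_t\}$ of $\Pb_0$. Put $\lambda'=\pi/2+\eta\delta^{1+\beta}$ with $\eta\in(0,1)$, $\kappa'=2r\cos\lambda'$, and $U_t'=U_t-\kappa'X_{t-1}$. Then $\{U_t'\}$ is stationary and Gaussian, and the same process $\{X_t\}$ solves (\ref{model}) with $(\lambda',\{U'_t\})$. Since $X_t=\sum_{j\ge0}(-r^2)^jU_{t-2j}$,
\[
|\gamma_{U'}(k)-\gamma_U(k)|\le|\kappa'|r^{|k|-1}+\kappa'^2r^{|k|}/(1-r^4),\qquad k\in\Z .
\]
From $|\kappa'|\le2\eta\delta^{1+\beta}$ and $\sum_k(1+|k|)^\beta r^{|k|}\le C\delta^{-1-\beta}$ we get
\[
\sum_k(1+|k|)^\beta|\gamma_{U'}(k)-\gamma_U(k)|\le C\eta .
\]
Choose $\eta$ so that $C\eta\le1-1/K$. Then $2\pi f_{U'}\ge1/K$ everywhere and $\sum(1+|k|)^\beta|\gamma_{U'}(k)|\le2-1/K\le K$. Hence $(\lambda',\{U'_t\})\in\mathcal C$ for large $n$. The two models generate identical data. Under one of them, any estimator errs by at least $\eta\delta^{1+\beta}/2$ with probability at least $1/2$. Using for each $n$ the larger of the two terms of $\psi_n$, we obtain (ii) with $\varepsilon=\eta/4$.

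(iii) Under $\Pb_0$ we have $\omega=i$, $X_t=\re Z_t$, $\E S_n=0$ and $2\delta v\to1$. Also $\sum_{t=1}^nX_{t-1}U_t=\re S_n=-v\sqrt{n\delta}\,\im J_n$ and $\sum_{t=1}^nX_{t-1}^2=(V_n+\re T_n)/2$. By Lemmas~\ref{le2} and \ref{le3}, (\ref{lr}) becomes
\[
\log(d\Pb_h/d\Pb_0)=h\im J_n-h^2/2+o_P(1),\qquad\im J_n\dto N(0,1).
\]
The family $\{\Pb_h\}$ is thus locally asymptotically normal with information one. For such a family, the local asymptotic minimax theorem (H\'ajek, 1972; van der Vaart and Wellner, 1996, Theorem 3.11.5) states that all estimators $\check h_n$ satisfy
\[
\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\Pb_h(|\check h_n-h|>x)\ge\Pb(|N_1|>x).
\]
Taking $\check h_n=\sqrt{n/\delta}\,(\check\lambda-\pi/2)$ proves (iii). \hfill$\Box$

\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
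\item Ahtola, J. and Tiao, G. C. (1987). Distributions of least squares estimators of autoregressive parameters for a process with complex roots on the unit circle. \emph{J. Time Ser. Anal.} 8, 1--14.
\item Arat\'o, M., Kolmogorov, A. N. and Sinai, Ya. G. (1962). Evaluation of the parameters of a complex stationary Gauss--Markov process. \emph{Dokl. Akad. Nauk SSSR} 146, 747--750.
\item Badreau, M. and Pro\"ia, F. (2023). Consistency and asymptotic normality in a class of nearly unstable processes. arXiv:2211.03385.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Chan, N. H. and Wei, C. Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16, 367--401.
\item Chan, Y. T. and Langford, R. P. (1982). Spectral estimation via the high-order Yule--Walker equations. \emph{IEEE Trans. Acoust. Speech Signal Process.} 30, 689--698.
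\item Gersch, W. (1970). Estimation of the autoregressive parameters of a mixed autoregressive moving-average time series. \emph{IEEE Trans. Automat. Control} 15, 583--588.
\item Giraitis, L., Hidalgo, J. and Robinson, P. M. (2001). Gaussian estimation of parametric spectral density with unknown pole. \emph{Ann. Statist.} 29, 987--1023.
\item Giraitis, L. and Phillips, P. C. B. (2012). Mean and autocovariance function estimation near the boundary of stationarity. \emph{J. Econometrics} 169, 166--178.
\item Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188, 739--741.
\item Gregoir, S. (2006). Efficient tests for the presence of a pair of complex conjugate unit roots in real time series. \emph{J. Econometrics} 130, 45--100.
\item H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 175--194.
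\item Hall, A. (1989). Testing for a unit root in the presence of moving average errors. \emph{Biometrika} 76, 49--56.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hidalgo, J. and Soulier, P. (2004). Estimation of the location and exponent of the spectral singularity of a long memory process. \emph{J. Time Ser. Anal.} 25, 55--81.
\item Jeganathan, P. (1991). On the asymptotic behavior of least-squares estimators in AR time series with roots near the unit circle. \emph{Econometric Theory} 7, 269--306.
\item Kang, N. and Marmer, V. (2020). Modeling long cycles. arXiv:2010.13877.
\item Kreiss, J.-P., Maouris, P. and Paparoditis, E. (2025). Detecting periodicity of a general stationary time series via AR(2)-model fitting. arXiv:2511.23094.
\item Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes II}, 2nd ed. Springer.
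\item McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3, 829--839.
\item Phillips, P. C. B. and Magdalinos, T. (2007a). Limit theory for moderate deviations from a unit root. \emph{J. Econometrics} 136, 115--130.
\item Phillips, P. C. B. and Magdalinos, T. (2007b). Limit theory for moderate deviations from a unit root under weak dependence. In \emph{The Refinement of Econometric Estimation and Test Procedures}. Cambridge University Press.
\item Quinn, B. G. and Hannan, E. J. (2001). \emph{The Estimation and Tracking of Frequency}. Cambridge University Press.
\item van der Meer, T., Pap, G. and van Zuijlen, M. (1999). Asymptotic inference for nearly unstable AR($p$) processes. \emph{Econometric Theory} 15, 184--217.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Yamada, T. and Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11, 155--167.
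\item Yule, G. U. (1927). On a method of investigating periodicities in disturbed series, with special reference to Wolfer's sunspot numbers. \emph{Phil. Trans. Roy. Soc. London A} 226, 267--298.
\end{list}
\end{small}

\end{document}
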